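# CONVERGENCE TO NON-STATIONARY POINTS IN THE POWELL–YUAN ALGORITHM WITH DAMPED BFGS UPDATES

Claude

*Autonomous unpublished manuscript*

The recursive quadratic programming algorithm of Powell and Yuan is studied in exact arithmetic, with the damped BFGS update and step-length rule of their implementation. Consider any regular, feasible, non-stationary point at which the Jacobian of the projected gradient is not positive semi-definite. We prove that, from an open set of initial data (point, positive definite matrix and penalty parameter), the iterates converge to a nearby non-stationary point, although the search directions and constraint violations tend to zero. For strictly convex quadratic programs the answer is complete. Such a program is solved from all initial data if and only if its Hessian leaves the null space of the constraints invariant or $2\rho(1-\mu)\ge1$. Here $\mu\in(0,\frac12)$ is the line search constant and $\rho\in[\frac12,1)$ is the constant of the penalty test, whose published value is $\frac12$. An example with a nonlinear constraint shows failure from the published initial matrix and penalty parameter.

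*Key words:* Constrained optimization, damped BFGS update, exact penalty functions, global convergence, recursive quadratic programming.

## 1. Introduction

We are concerned with the problem

$$\text{minimize } f(x)\quad\text{subject to } c(x)=0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$, $m\ge1$, have continuous second derivatives.

Powell and Yuan [13] showed how Fletcher's penalty function [6] can control the step-lengths of a recursive quadratic programming method without second derivatives. Their global convergence theorem assumes that the matrices $B_k$ of the subproblems are bounded. Their program, however, generates $B_k$ by the damped BFGS formula [11], applied to differences of projected gradients, and no bound is proved for it. We ask whether the algorithm so obtained is at least able to solve strictly convex quadratic programs.

Earlier work suggests that it should be. The unconstrained BFGS method converges on uniformly convex functions from any positive definite initial matrix (Powell [10], Byrd and Nocedal [2]). Byrd and Nocedal [3] extend this theory to reduced Hessian methods, including ones that use Fletcher's function, and Jin and Yu [7] obtain global rates for linear constraints and a feasible starting point. Numerical drawbacks of damping are reported in [12]. The failures that we know to have been proved have other causes: nonconvex or nonsmooth objective functions [5, 9, 15], the DFP formula on a specially constructed function [8], singular limit points [1], or cycling when the penalty parameters keep changing [4].

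The answer is nevertheless negative, and the reason applies to general nonlinear problems. When the search direction goes uphill along the constraints, the penalty rule can return a parameter that gives descent but is too small for the unit step to be accepted. The step is halved, which halves the constraint violation, so the next iteration doubles the parameter and meets the same situation. Meanwhile the damped update enlarges $B_k$ so quickly that the direction is never corrected. We show that this behaviour is stable, and we find exactly which constants in the penalty rule exclude failure on strictly convex quadratic programs.

Section 2 states the algorithm. The failure is established in Section 3, and quadratic programs are classified in Section 4. Two examples in Section 5 are followed by a short discussion.

## 2. The algorithm

Let $g=\nabla f$, and let $A$ be the $n\times m$ matrix of constraint gradients. Where $A$ has full column rank we define

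$$\lambda=A^+g,\qquad r=g-A\lambda,\qquad \phi(x,\sigma)=f(x)-\lambda(x)^Tc(x)+\tfrac12\sigma\|c(x)\|^2 .$$

Thus $r=\Pi g$, where $\Pi$ is the orthogonal projection onto the null space of $A^T$, and a point is stationary when $c=0$ and $r=0$. A subscript $k$ denotes a value at $x_k$.

Constants $\mu\in(0,\frac12)$ and $\rho\in[\frac12,1)$ are fixed. The *initial data* are a point $x_1$, a symmetric positive definite matrix $B_1$ and a number $\sigma_0>0$. The $k$-th iteration is as follows.

*Step 1.* Let $d_k$ minimize $g_k^Td+\frac12d^TB_kd$ subject to $c_k+A_k^Td=0$. Stop if $d_k=0$. Otherwise put $\beta=1$ and $\sigma=\sigma_{k-1}$.

*Step 2.* Define the slope estimate

$$D=r_k^Td_k-\beta^{-1}[\lambda(x_k+\beta d_k)-\lambda_k]^Tc_k-\sigma\|c_k\|^2. \tag{2.1}$$

If the test

$$D\le-\rho\,[d_k^TB_kd_k+\sigma\|c_k\|^2] \tag{2.2}$$

fails, replace $\sigma$ by the larger of $2\sigma$ and the least value that satisfies (2.2), and recompute $D$.

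*Step 3.* Let $\Delta=\phi(x_k+\beta d_k,\sigma)-\phi(x_k,\sigma)$. If

$$\Delta\le\mu\beta D, \tag{2.3}$$

go to Step 4. Otherwise multiply $\beta$ by the point of $[0.05,0.5]$ nearest to $-\beta D/[2(\Delta-\beta D)]$, and return to Step 2.

*Step 4.* Put $\sigma_k=\sigma$, $\delta_k=\beta d_k$, $x_{k+1}=x_k+\delta_k$, $\gamma_k=r_{k+1}-r_k$ and

$$B_{k+1}=B_k-\frac{B_k\delta_k\delta_k^TB_k}{\delta_k^TB_k\delta_k}+\frac{\eta_k\eta_k^T}{\delta_k^T\eta_k},\qquad \eta_k=\theta_k\gamma_k+(1-\theta_k)B_k\delta_k, \tag{2.4}$$

where $\theta_k$ is the largest number in $[0,1]$ such that $\delta_k^T\eta_k\ge0.1\,\delta_k^TB_k\delta_k$.

Every $B_k$ is positive definite. If $c_k=0$, then $D=-d_k^TB_kd_k$, so (2.2) holds. For $\rho=\frac12$ this is the algorithm of [13, Sections 2 and 5], where the calculations use $\mu=0.1$, $B_1=I$ and $\sigma_0=10$, and end when

$$[\|d_k\|^2+\|c_k\|^2]^{1/2}\le10^{-12}. \tag{2.5}$$

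We omit this stopping test in the analysis.

## 3. Convergence to non-stationary points

Our assumptions concern a single point $\bar x$, and bars denote values there.

**Condition 3.1.** (i) $c(\bar x)=0$, $\bar A$ has full column rank, and $\bar r\ne0$.

(ii) The Jacobian $G$ of $r$ at $\bar x$ satisfies $\bar e^TG\bar e<0$ for some vector $\bar e$.

(iii) $2\rho(1-\mu)<1$.

Part (iii) holds for every $\mu$ when $\rho=\frac12$. Part (ii) is also usual. At a stationary point $x^*$ where $A$ has full rank, differentiation of $r=g-A\lambda$ and $A^Tr=0$ shows that the Jacobian of $r$ is $\Pi W$, where $W$ is the Hessian of the Lagrangian. The form $(\Pi e)^TWe$ takes negative values whenever

$$\Pi W(I-\Pi)\ne0, \tag{3.1}$$

even if $W$ is positive definite. In that case (i) and (ii) hold at all feasible non-stationary points near $x^*$.

By perturbing $\bar e$ and changing its sign if necessary, we arrange that $\bar A^T\bar e\neq0$ and $\bar r^T\bar e>0$. We fix numbers $\alpha$, $K$ and $\bar\sigma$ such that

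$$\rho<\alpha<\min\Big[\frac1{2(1-\mu)},\frac{1+\rho}2\Big],\qquad K=\frac{\bar r^T\bar e}{1-\alpha}=\bar\sigma\|\bar A^T\bar e\|^2. \tag{3.2}$$

We also fix an $n\times m$ matrix $N_1$ whose column space contains $\bar e$ and which satisfies $\bar A^TN_1=I$.

Let $\varepsilon>0$ be sufficiently small. In this section the constants in $O(\cdot)$ are independent of $k$ and $\varepsilon$, and $o(1)$ tends to zero with $\varepsilon$, uniformly in $k$. We write $\|\xi\|_k=\|B_k^{1/2}\xi\|$ for vectors and matrices, and

$$v_k=2^{1-k}\varepsilon,\qquad \tau_k=\varepsilon^{1/2}(5/6)^k,\qquad e_k=d_k/v_k,\qquad q_k=\|e_k\|_k^2,\qquad J_k=[g_k\ \ A_k].$$

We shall construct bases $Z_k$ of the null spaces of $A_k^T$, with $Z_1$ orthonormal, and complementary matrices $N_k$. In terms of them we define

$$P_k=Z_k^TB_kZ_k,\qquad H_k=P_k^{-1},\qquad R_k=Z_k^Tg_k/v_k,\qquad h_k=Z_kH_kR_k,$$

$$p_k=\|h_k\|_k,\qquad s_k=\|e_k+h_k\|_k,\qquad a_k=\|H_kR_k\|/p_k,\qquad \nu_k=\|N_k\|_k .$$

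The definition of $d_k$ gives $Z_k^TB_ke_k=-R_k$. Hence $e_k+h_k$ is $B_k$-orthogonal to the null space of $A_k^T$, and

$$q_k=p_k^2+s_k^2,\qquad p_k^2=R_k^TH_kR_k=-e_k^TB_kh_k,\qquad a_k^2\le\operatorname{tr}H_k. \tag{3.3}$$

Let $\Omega_\varepsilon$ be the set of initial data that satisfy

$$\|x_1-\bar x\|+\|e_1-\bar e\|+q_1+\nu_1+|2\varepsilon\sigma_0-\bar\sigma|<M\varepsilon,\qquad s_1<\varepsilon,\qquad\|\varepsilon^3P_1-I\|<\tfrac12. \tag{3.4}$$

This set is open. For a suitable constant $M$ it contains the data

$$x_1=\bar x-\varepsilon\bar e,\qquad [Z_1\ N_1]^TB_1[Z_1\ N_1]=\operatorname{diag}(\varepsilon^{-3}I,\varepsilon^4I),\qquad\sigma_0=\bar\sigma/(2\varepsilon). \tag{3.5}$$

Indeed, these data give $e_1+h_1=-N_1(A_1^TN_1)^{-1}c_1/\varepsilon=\bar e+O(\varepsilon)$ and $p_1^2=\varepsilon\|r_1\|^2$, while $h_1$, $s_1$ and $\nu_1$ are $O(\varepsilon^2)$.

From now on the initial data are in $\Omega_\varepsilon$. We call the $k$-th iteration *trapped* if

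$$\sigma_{k-1}=2^{k-1}\sigma_0,\quad s_k\le v_k,\quad\|N_k\|\le1.1^{k-1}\|N_1\|,\quad\|P_k\|\le11^{k-1}\|P_1\|, \tag{3.6}$$

and if none of the numbers

$$\|x_k-\bar x\|,\quad\|e_k-\bar e\|,\quad\|Z_k-Z_1\|,\quad\|J_k^TN_k-J_1^TN_1\|,\quad\nu_k,\quad\operatorname{tr}H_k,\quad\sum_{j\le k}q_j \tag{3.7}$$

exceeds $\varepsilon^{1/4}$. The first iteration is trapped. We begin with the line search.

**Lemma 3.2.** *A trapped iteration sets $\sigma_k=2\sigma_{k-1}$ and $x_{k+1}=x_k+\frac12d_k$.*

**Proof.** Because $c_k=-v_kA_k^Te_k$ and $2\sigma_{k-1}v_k=2\varepsilon\sigma_0$, we have

$$r_k^Td_k=v_k[(1-\alpha)K+o(1)],\qquad 2\sigma_{k-1}\|c_k\|^2=v_k[K+o(1)].$$

The middle term of (2.1) and $d_k^TB_kd_k$ are $O(v_k^2)$. For $\sigma=\sigma_{k-1}$, the two sides of (2.2), divided by $v_kK$, are therefore $\frac12-\alpha+o(1)$ and $-\frac12\rho+o(1)$. By (3.2) the test fails. For $\sigma=2\sigma_{k-1}$ they are $-\alpha+o(1)$ and $-\rho+o(1)$, so the test holds, both for $\beta=1$ and for $\beta=\frac12$. Thus Step 2 doubles $\sigma$.

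For these two step-lengths, the relations $c(x_k+\beta d_k)=(1-\beta)c_k+O(v_k^2)$ and $\sigma=O(1/v_k)$ give

$$\Delta=\beta r_k^Td_k+\tfrac12\sigma\|c_k\|^2[(1-\beta)^2-1]+O(v_k^2)=v_kK[-\alpha\beta+\tfrac12\beta^2+o(1)].$$

Since $\frac12<2(1-\mu)\alpha<1$, condition (2.3) rejects $\beta=1$ and accepts $\beta=\frac12$. The ratio in Step 3 at $\beta=1$ is $\alpha+o(1)>\frac12$, so the second trial is exactly $\frac12$. □

The next lemma controls the update and the rotation of the constraint gradients.

**Lemma 3.3.** *If the $k$-th iteration is trapped, then $Z_{k+1}$ and $N_{k+1}$ can be chosen so that (3.6) holds for $k+1$ and*

$$\|Z_{k+1}-Z_k\|+\|J_{k+1}^TN_{k+1}-J_k^TN_k\|=O(\tau_k),\qquad\nu_{k+1}\le\nu_k+O(\tau_k), \tag{3.8}$$

$$\operatorname{tr}H_{k+1}\le[1+O(q_k+v_k)]\,(\operatorname{tr}H_k-\tfrac13a_k^2), \tag{3.9}$$

$$p_{k+1}\le0.7\,p_k+O(a_{k+1}), \tag{3.10}$$

$$\|e_{k+1}-e_k\|=O(a_kp_k+a_{k+1}p_{k+1}+\tau_k). \tag{3.11}$$

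**Proof.** We drop the subscript $k$, except on norms, and write $+$ for $k+1$. Since $\|Z^Tg\|=\|\bar r\|+o(1)$, the number $p^2\ge\|R\|^2/\|P\|$ is at least a positive multiple of $\varepsilon(4/11)^k$. Therefore (3.6) gives

$$s/p=O(\tau),\qquad v\|N\|=O(\tau),\qquad q=p^2[1+o(1)]. \tag{3.12}$$

By Lemma 3.2, $\delta_k=v_+e$. The vector $y=\gamma_k/v_+$ equals $G\bar e+o(1)$, so $e^Ty$ is negative and bounded away from zero. Hence $\theta=0.9q/(q-e^Ty)=O(q)$. Writing $\omega=1-\theta$ and $\eta=\omega Be+\theta y$, we have

$$B_+=B-\frac{Bee^TB}{q}+\frac{10\,\eta\eta^T}{q},\qquad B_+e=\eta,\qquad e^T\eta=0.1q. \tag{3.13}$$

Further, $\|h\|=O(ap)=o(1)p$, so (3.3) gives $\eta^Th=-q[1+o(1)]$.

*The new bases.* For any vector $\xi$ let $L\xi=\xi+\pi(\xi)h$, where $\pi(\xi)=-\eta^T\xi/\eta^Th$. Then $\eta^TL\xi=0$, so (3.13) shows that $\|L\xi\|_{k+1}$ is the least value of $\|L\xi+te\|_k$ over real $t$. Taking $t=\pi(\xi)$, and for $\xi=e$ taking $t=\pi(e)-1$, we find

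$$\|L\xi\|_{k+1}\le\|\xi\|_k+|\pi(\xi)|\,s,\qquad\|Le\|_{k+1}\le|\pi(e)|\,s\le0.2s. \tag{3.14}$$

We set $N_+=LN$. The bound $\|N^T\eta\|\le q^{1/2}\nu+O(q)\|N\|$, with (3.12) and (3.14), gives

$$\nu_+\le\nu+O(s/p+s\|N\|)\le\nu+O(\tau).$$

It also gives $\|N_+-N\|=o(1)\|N\|$, because $A^TN=I+o(1)$ bounds $\|N\|$ away from zero. Thus $\|N_+\|\le1.1\|N\|$.

From $A^Th=0$ and $g^Th=vp^2$ we obtain $J^T(N_+-N)=O(v\|N\|)$. Since $J_+-J=O(v)$, it follows that $J_+^TN_+-J^TN=O(\tau)$. In particular $A_+^TN_+=I+o(1)$ and $g_+^TN_+=O(1)$. We set

$$Z_+=Z+N_+E,\qquad E=-(A_+^TN_+)^{-1}A_+^TZ=O(v).$$

Then $A_+^TZ_+=0$, the matrix $Z_+=Z_1+o(1)$ has full rank, and (3.8) holds.

*The reduced matrix.* Let $w=-Z^T\eta=\omega R+O(q)$. By (3.13),

$$Z^TB_+Z=P+(10ww^T-RR^T)/q .$$

For every $\xi$ we have

$$0.2(R^T\xi)^2-O(q^2)\|\xi\|^2\le(w^T\xi)^2\le1.05(R^T\xi)^2+O(q^2)\|\xi\|^2,$$

and $\|Z_+\xi\|_{k+1}=\|Z\xi\|_{k+1}+O(v)\|\xi\|$. Using $P\succeq\varepsilon^{-1/4}I$ and $RR^T\preceq qP$, we deduce

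$$[1-O(q+v)]\,(P+RR^T/q)\preceq P_+\preceq11P. \tag{3.15}$$

This gives the last part of (3.6). The inverse of $P+RR^T/q$ is $H-HRR^TH/(q+p^2)$, and $q+p^2\le3p^2$, so (3.9) follows too.

*The reduced gradient.* We have $Z_+^Tg_+=Z^Tg_++E^TN_+^Tg_+=Z^Tg+O(v)$. Therefore

$$R_+=2R+O(1)=(2/\omega)w+O(1).$$

Because $N_+^T\eta=0$, we also have $w=-Z_+^TB_+e$. The scalar product with $H_+R_+$ and the Cauchy–Schwarz inequality now give

$$p_+^2=-(2/\omega)\,e^TB_+h_++O(a_+p_+)\le(2/\omega)(0.1q)^{1/2}p_++O(a_+p_+).$$

Since $2\sqrt{0.1}<0.7$, this proves (3.10).

*The new direction.* The relation $c_+=\frac12c+O(v^2)$ implies

$$A_+^Te_+=A^Te+O(v)=A_+^TLe+O(v).$$

Hence there is a vector $e'=Le+N_+\zeta$, with $\zeta=O(v)$, such that $A_+^Te'=A_+^Te_+$. By (3.14),

$$\|e'\|_{k+1}\le0.2s+O(v\nu_+)\le\tfrac12v.$$

The vector $e'-(e_++h_+)$ lies in the null space of $A_+^T$, so it is $B_+$-orthogonal to $e_++h_+$. Both vectors therefore have $B_+$-norm at most $\frac12v$. Thus $s_+\le v_+$, which completes (3.6). Moreover $P_+\succeq I$ gives $e_++h_+-e'=O(v)$. Since $e'-e=O(\|h\|+\tau)$, we obtain (3.11). □

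These estimates are summable, which yields the main result.

**Theorem 3.4.** *Let Condition 3.1 hold, and let $U$ be any neighbourhood of $\bar x$. There is a nonempty open set of initial data from which all iterates lie in $U$ and converge to a feasible point that is not stationary. Every step-length is $\frac12$, the penalty parameter doubles on every iteration, $\|B_k\|\to\infty$, and $\|d_k\|+\|c_k\|=O(2^{-k})$.*

**Proof.** Take the data from $\Omega_\varepsilon$, and suppose that iterations $1,\dots,k$ are trapped. The product of the factors $1+O(q_j+v_j)$ in (3.9) is $1+o(1)$. Hence (3.9) and the last part of (3.3) give

$$\operatorname{tr}H_{k+1}+\sum_{j\le k+1}a_j^2=O(\operatorname{tr}H_1)=O(\varepsilon^3).$$

By (3.10) and the triangle inequality,

$$0.3\Big(\sum_{j\le k+1}p_j^2\Big)^{1/2}\le p_1+O(\varepsilon^{3/2})=O(\varepsilon^{1/2}).$$

As $s_j\le v_j$, it follows that $\sum_{j\le k+1}q_j=O(\varepsilon)$ and $\sum_{j\le k+1}a_jp_j=O(\varepsilon^2)$. We also have $\sum\tau_j=O(\varepsilon^{1/2})$ and $\sum v_j=2\varepsilon$. Summation of (3.8), (3.11) and the steps shows that all the numbers (3.7) are $O(\varepsilon^{1/2})$ for the index $k+1$. The constants do not depend on $k$, so for small $\varepsilon$ every iteration is trapped.

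Consequently $d_k$ and $c_k$ are $O(v_k)$, and the iterates remain within $O(\varepsilon)$ of $\bar x$, where $r\ne0$. They converge because $\sum v_k$ is finite. Finally $\|P_k\|\ge\|R_k\|^2/p_k^2\to\infty$. □

In particular the test (2.5) is eventually satisfied, so the failure would be reported as a success.

The proof uses $\gamma_k$ only through the estimate $\gamma_k=G\delta_k+o(1)\|\delta_k\|$. Therefore the theorem is also true for the more usual choice $\gamma_k=g_{k+1}-g_k-(A_{k+1}-A_k)\lambda_{k+1}$, provided that in Condition 3.1(ii) we take $G$ to be the Hessian of the Lagrangian at $(\bar x,\bar\lambda)$.

## 4. Strictly convex quadratic programs

In this section $f$ is quadratic with positive definite Hessian $W$, the constraints are linear, $A$ has full column rank, and $x^*$ is the solution. The initial data are arbitrary, and constants may depend on them. If $d_k=0$ then $x_k=x^*$, so we assume that the sequence is infinite. We treat the cases that Theorem 3.4 leaves open.

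**Condition 4.1.** Either (a) $2\rho(1-\mu)\ge1$, or (b) $\Pi W(I-\Pi)=0$.

We often drop the subscript $k$. Let $|\xi|^2=\xi^TW\xi$, and write $d=z+w$, where $z=\Pi d$ and $w=-(A^+)^Tc$. The point $x+w$ is the projection of $x$ onto the feasible set. Since $-\lambda^Tc=g^Tw$, we have

$$\phi(x,\sigma)=f(x+w)-\tfrac12|w|^2+\tfrac12\sigma\|c\|^2. \tag{4.1}$$

Because $\lambda$ is affine, $D$ is the exact directional derivative of $\phi$ and does not depend on $\beta$. From $r^Td=-z^TBd$ and (4.1) we obtain

$$-D=d^TBd+\sigma\|c\|^2-d^TBw-d^TWw, \tag{4.2}$$

$$\Delta=\beta D+\tfrac12\beta^2\,(|z|^2-|w|^2+\sigma\|c\|^2). \tag{4.3}$$

Thus the unit step is rejected exactly when

$$|z|^2-|w|^2+\sigma\|c\|^2>2(1-\mu)|D|. \tag{4.4}$$

We note also that $\gamma=\beta\,\Pi Wd$ and $c_{k+1}=(1-\beta)c_k$.

**Lemma 4.2.** *Under Condition 4.1 there is a constant $\kappa>0$ such that, with at most one exceptional $k$,*

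$$z^TWd\ge\kappa|z|^2,\qquad\|\Pi Wd\|=O(|z|). \tag{4.5}$$

**Proof.** In case (b), $\Pi Wd=\Pi Wz$, and the result is clear. In case (a), inequalities (2.2) and (4.4) show that rejection of the unit step implies

$$|z|^2>|w|^2+d^TBd. \tag{4.6}$$

At most one iteration accepts a unit step with $c\ne0$, and $w=0$ when $c=0$. Hence $|w|\le|z|$ with at most one exception. The null space of $A^T$ and the column space of $A$ meet only at the origin, so $|z^TWw|\le(1-\kappa)|z||w|$ for some constant $\kappa\in(0,1]$. This gives (4.5). □

The next proof adapts the trace and determinant argument of [2, 10] to the damped update.

**Lemma 4.3.** *Under Condition 4.1 we have $\det B_k=O(k^n)$ and $w^TBw=O(\|c\|^2)$. Moreover, on an infinite subsequence,*

$$\|r\|^2+|z|^2=O(d^TBd). \tag{4.7}$$

**Proof.** We start after the exceptional iteration, if there is one. By (4.5), $\delta^T\gamma\ge0$ and $\|\gamma\|^2=O(\delta^T\gamma)$, so $0.9\le\theta\le1$. The convexity of $(a,b)\mapsto a^2/b$ for $b>0$, applied to the last term of (2.4), gives

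$$B_{k+1}\preceq B-\theta\,\frac{B\delta\delta^TB}{\delta^TB\delta}+\theta\,\frac{\gamma\gamma^T}{\delta^T\gamma}, \tag{4.8}$$

the last term being omitted if $\gamma=0$. Since $A^T\gamma=0$, the matrices $A^TB_kA$ do not increase, which proves the bound on $w^TBw$.

Put $t_k=\|Bd\|^2/d^TBd$. The trace of (4.8) shows that $\operatorname{tr}B_k$ and $\sum_{j\le k}t_j$ are $O(k)$. Hence $\det B_k=O(k^n)$. The BFGS formula also gives

$$\chi_k:=\frac{\det B_{k+1}}{\det B_k}=\frac{\delta^T\eta_k}{\delta^TB\delta}=\max\Big[0.1,\ \frac{z^TWd}{d^TBd}\Big]. \tag{4.9}$$

Therefore $\sum_{j\le k}[t_j+\log(10\chi_j)]=O(k)$. Both terms in the bracket are non-negative, so $t_k$ and $\chi_k$ are bounded on a common infinite subsequence. Now (4.7) follows from $r=-\Pi Bd$, (4.5) and (4.9). □

**Lemma 4.4.** *Under Condition 4.1, $\sigma_k$ is constant for large $k$.*

**Proof.** Every increase at least doubles $\sigma$, so it is enough to exclude $\sigma_k\to\infty$. Lemma 4.3 gives $|d^TBw|=O(\|c\|)(d^TBd)^{1/2}$.

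In case (b), $d^TWw=|w|^2=O(\|c\|^2)$. As $\rho<1$, equation (4.2) shows that (2.2) holds whenever $\sigma$ exceeds a fixed number.

In case (a), suppose that $\sigma_k\to\infty$. Then no iterate is feasible, so every unit step is rejected and (4.6) always holds. Hence $\|c\|=O(|z|)$, and the last two terms of (4.2) are $O(|z|\,\|c\|)$. Substitution in (4.4) gives

$$2(1-\mu)\,d^TBd+(1-2\mu)\,\sigma\|c\|^2\le|z|^2+O(|z|\,\|c\|).$$

The right hand side is $O(|z|^2)$, so $\|c\|/|z|\to0$. It follows that $z^TWd/|z|^2\to1$ and $\limsup d^TBd/|z|^2\le1/[2(1-\mu)]$. By (4.9), $\liminf\chi_k\ge2(1-\mu)>1$. Thus $\det B_k$ grows exponentially, contrary to Lemma 4.3. □

**Theorem 4.5.** *For a strictly convex quadratic program with linearly independent equality constraints, the algorithm stops at or converges to $x^*$ from all initial data if and only if Condition 4.1 holds. Otherwise it converges to a non-stationary point from a nonempty open set of initial data.*

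**Proof.** If Condition 4.1 fails, then $m<n$, and $G=\Pi W$ satisfies Condition 3.1(ii) by (3.1). Theorem 3.4 applies at every feasible $\bar x\ne x^*$.

Suppose that Condition 4.1 holds, and let $\sigma$ be the final penalty parameter. The values $\phi(x_k,\sigma)$ eventually decrease. They are bounded below by (4.1), because $\|c_k\|$ does not increase. On the subsequence of Lemma 4.3, conditions (2.2) and (4.7) give

$$\|r\|^2+|z|^2+\sigma\|c\|^2=O(|D|).$$

By (4.3), all step-lengths below a fixed positive number are acceptable on these iterations. Each reduction factor is at least $0.05$, so the accepted step-lengths are bounded away from zero. Hence (2.3) implies that $D$, $r$ and $c$ tend to zero on the subsequence, and there $x_k\to x^*$.

By monotonicity, $c_k\to0$ and $\phi(x_k,\sigma)\to f(x^*)$ for the whole sequence. Equation (4.1) shows that the values of $f$ at the feasible points $x_k+w_k$ tend to $f(x^*)$. Strict convexity and $w_k\to0$ give $x_k\to x^*$. □

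## 5. Two examples

Both examples have the published values $\rho=\frac12$, $\mu=0.1$ and $\sigma_0=10$. The first is the quadratic program

$$\text{minimize }\ \tfrac12u^2+uv+v^2\quad\text{subject to }\ v=0, \tag{5.1}$$

whose solution is the origin.

**Proposition 5.1.** *For problem (5.1), let*

$$x_1=\begin{pmatrix}39\\1\end{pmatrix},\qquad B_1=\begin{pmatrix}40000&20040\\20040&10040.05\end{pmatrix}.$$

*Then $x_k\to(u_\infty,0)^T$, where $39.499\le u_\infty\le39.5$.*

**Proof.** The determinant of $B_1$ is $400$, so $B_1$ is positive definite. Here $\phi=\frac12u^2+\frac12(\sigma-2)v^2$. Write $d=v(t,-1)^T$, $q=d^TBd/v^2$ and $R=1+u/v$. Test (2.2) becomes

$$\sigma\ge2ut/v+4+q. \tag{5.2}$$

By (4.4), the unit step is rejected if $\sigma\le2.25\,ut/v+2$. When (5.2) holds, the minimizer of $\phi$ along $d$ is at least $\frac12$, so after a rejection the step-length $\frac12$ is tried and accepted. We prove by induction that

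$$v_k=2^{1-k},\quad39\le u_k\le39.5,\quad0.499\le t_k\le0.5,\quad q_k\le0.05\,(0.6)^{k-1},\quad\sigma_k=43.05/v_k.$$

For $k=1$ we have $t_1=0.5$ and $q_1=0.05$, and (5.2) gives $\sigma_1=43.05$. For $k\ge2$, the first four relations put the right hand side of (5.2) between $38.9/v_k$ and $41.6/v_k$, so $\sigma$ is doubled. Since $2.25\,ut>43.7$, the step-length is always $\frac12$.

In the update, $\theta=0.9q/[q+t(1-t)]\le0.16$. Put $w=(1-\theta)R+\theta(1-t)$, so that $0.84R\le w\le R$. The leading element of $B_{k+1}$ satisfies $P_+\ge10w^2/q$, and $R_+=2R+t-1$ lies in $[R,2R]$. The equation $B_{k+1}\delta_k=\eta_k$ and $R\ge40$ give

$$0\le t-t_+=\frac{R_+-w}{P_+}\le0.005\,q,\qquad q_+=0.1q+\frac{R_+^2-w^2}{P_+}\le\frac{0.1qR_+^2}{w^2}\le0.6q.$$

As $\sum q_k\le0.125$, the total decrease of $t$ is below $0.001$. The bounds on $u_k$ and $u_\infty$ follow from $u_{k+1}=u_k+2^{-k}t_k$. □

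Test (2.5) ends this calculation at iteration 42. The second example shows that the choice $B_1=I$ does not prevent failure.

**Proposition 5.2.** *There are a strictly convex quadratic $f$ on $\mathbb R^2$ and an infinitely differentiable constraint $c$, with nowhere vanishing gradient and a straight line as its zero set, such that the algorithm with $B_1=I$ converges to a non-stationary point from an open set of starting points.*

**Proof.** We make the first iteration enter $\Omega_\varepsilon$. For problem (5.1), take $\bar x=(1,0)^T$ and $\bar e=(\frac12,-1)^T$, and denote the data (3.5) by $(\hat x,\hat B,\hat\sigma)$. Then $\hat v=\varepsilon$, $\hat B_{12}=\frac12\varepsilon^{-3}$ and $f_u(\hat x)=1+\frac12\varepsilon$. Thus for small $\varepsilon$

$$0<f_u(\hat x)<\tfrac14\hat B_{12}\hat v. \tag{5.3}$$

When the constraint is a multiple of $v$, the iteration and (5.3) are unaffected by positive rescalings of $u$, $v$ and $c$, provided that $B$ and $\sigma$ are rescaled accordingly. We use this freedom to obtain $\hat B_{22}=\det\hat B=\frac12$ and $\hat\sigma=10$, the constraint becoming $bv$ with $b>0$. Let

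$$\ell=f_u(\hat x)/(\hat B_{12}+\tfrac12)\in(0,\tfrac14\hat v),\qquad x_1=\hat x-(0,\ell)^T.$$

We add a multiple of $v$ to $f$ so that $f_u-f_v=\ell$ at $x_1$. This does not alter any iteration that sees only the constraint $bv$.

The set $V=\{v>0.6\hat v\}\setminus\{\hat x\}$ is open and connected and contains $x_1$. A diffeomorphism $\psi$ of the plane that is the identity outside a compact subset of $V$ can therefore be given any value in $V$ at $x_1$, and any Jacobian of positive determinant there. For a large number $T$, we choose it so that $c=b\psi_2$ satisfies

$$c(x_1)=T\ell,\qquad\nabla c(x_1)=-T(1,1)^T.$$

This constraint has no critical points, and its zero set is $\{v=0\}$.

Now $r_1=\frac12\ell(1,-1)^T$, and $B_1=I$ gives $d_1=(0,\ell)^T$. For $\beta=1$ and $\sigma=10$ we have $D=-10T^2\ell^2+O(T)$ and $\Delta=-5T^2\ell^2+O(1)$. Hence (2.2) and (2.3) hold strictly for large $T$, so $x_2=\hat x$ and $\sigma_1=10$. Further, $\gamma_1=\ell(\hat B_{12},\frac12)^T$, there is no damping, and

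$$B_2=\begin{pmatrix}1+2\hat B_{12}^2&\hat B_{12}\\ \hat B_{12}&\frac12\end{pmatrix}=\hat B.$$

By continuity, $(x_2,B_2,\sigma_1)$ lies in the rescaled set $\Omega_\varepsilon$ for all starting points near $x_1$. The constraint is $bv$ near $x_2$ and near all later trial points, since these satisfy $v\le\frac12v_2$. The conclusion follows from Theorem 3.4. □

## 6. Discussion

Our results do not contradict the theorems of [13], because the matrices in Theorem 3.4 are unbounded. They show that the boundedness assumption cannot be deduced for the update that was implemented, even for a strictly convex quadratic program in two variables. The constraint gradients are independent throughout, so the difficulty differs from the singular cases in Table 1 of [13].

For strictly convex quadratic programs the remedy is a change of one constant. With $\mu=0.1$, all of them are solved from all initial data exactly when $\rho\ge\frac59$. The reason is inequality (4.6): a rejected unit step then certifies that the update receives positive curvature.

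Three limitations should be noted. The matrices in $\Omega_\varepsilon$ are ill-conditioned and become more so, and we have not studied the effect of rounding errors. Proposition 5.2 uses a nonlinear constraint function, and we do not know whether a quadratic program can cause failure from $B_1=I$. Finally, the sufficiency of $2\rho(1-\mu)\ge1$ is proved only for strictly convex quadratic programs.
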